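# Lower Bounds for Scaling Algorithms for M-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamura's coordinatewise domain scaling algorithm minimizes an M-convex function of $n$ variables, on a domain of width $L$, with $O(n^3\log(L/n))$ evaluations. We show that this bound is tight. More generally, let the coordinates, boxes and step lengths in its main loop be chosen by any deterministic rule that sees only which exchanges were found best. The loop then needs $\Omega(n^2\log(L/n))$ iterations if the steps are powers of two, and at most a factor $O(\log n)$ fewer otherwise. We also show that, on a box domain, finding a local minimum at every scale, as conventional scaling does, takes $2^n n^{O(1)}\log L$ evaluations, and that deterministic algorithms cannot save more than a polynomial factor in $n$. Finally, we limit the accuracy attainable from evaluations on a scaled grid.

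## 1 Introduction

M-convex functions, due to Murota [11, 12], form one of the two basic classes of discrete convex analysis. Minimizing them generalizes convex resource allocation over a base polyhedron. This paper asks how far the scaling algorithm of Tamura [17] for this problem can be improved.

Let $V$ be a set of $n$ elements and $\chi_v$ the unit vector of $v\in V$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, write $\operatorname{dom}f$ for the set on which $f$ is finite. Assuming that this set is nonempty, $f$ is *M-convex* if

**(M-EXC)** for $x,y\in\operatorname{dom}f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

Let $L$ be the $\ell_\infty$-diameter of $\operatorname{dom}f$. An *$\alpha$-exchange* replaces $x$ by $x+\alpha(\chi_u-\chi_v)$, and is *improving* if it strictly decreases $f$. A point of $\operatorname{dom}f$ with no improving $\alpha$-exchange is an *$\alpha$-local minimum*.

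Shioura [15] gave the first polynomial algorithm. Moriguchi, Murota and Shioura [9] proposed to descend to an $\alpha$-local minimum, halve $\alpha$, and repeat. We call this *conventional scaling*. They proved a polynomial bound for functions that remain M-convex under scaling. Tamura [17] remarked, without giving an instance, that the method is not polynomial in general. His own algorithm keeps a box containing a minimizer and one scaling factor for each coordinate. It makes $O(n^2\log(L/n))$ iterations of $O(n)$ evaluations each. Shioura [16] obtained the same total, and also $O((n^3+n^2\log(L/n))\log(L/n)/\log n)$. These are the best published general bounds that we know of (see [13], and [14] for bounds involving function values).

The lower bounds known to us are much smaller. Hochbaum's bounds [5] for separable functions are at most linear in $n$, and hiding one feasible exchange gives $\Omega(n^2)$. A different technique, geometric scaling for linear objectives, is analyzed from below in [3].

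We prove three results.

1. **Running time.** The bound of [17] is attained. This remains so for every deterministic rule that chooses the coordinates, boxes and power-of-two steps in its loop from the identities of the best exchanges found so far. Allowing arbitrary integer steps saves at most a factor $O(\log n)$ in the number of iterations (Theorem 3.3, Corollary 3.4).
2. **Local minima.** Every deterministic algorithm that finds an $\alpha$-local minimum in $\alpha\mathbf Z^V$ at each scale needs $\Omega(2^nn^{-3/2}\log L)$ evaluations. On our box domain this is tight up to a polynomial in $n$ (Theorem 4.3). Conventional scaling takes exponentially many steps under every pivot rule (Corollary 4.4), which proves Tamura's remark.
3. **Error term.** The proximity estimate behind [17] has error $(n-1)(\alpha-1)$ per coordinate, hence order $\alpha n^2$ in total. An algorithm making $2^{k-1}$ evaluations on $\alpha\mathbf Z^V$, where $k<\alpha$, cannot guarantee an $\ell_1$-error of smaller order than $\alpha n^2/k$, even with randomization (Theorem 5.1).

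The first result concerns a class of algorithms. It is not a lower bound for the minimization problem itself.

Section 2 collects known facts. Sections 3, 4 and 5 prove the three results in turn.

## 2 Known Properties of M-convex Functions

We use the following standard facts.

**Lemma 2.1** ([12, Chapters 2, 6 and 9])

(a) *Let each $d_i$ be a difference of two unit vectors, and let each $\varphi_i:\mathbf Z\to\mathbf R\cup\{+\infty\}$ be convex, bounded below and somewhere finite. Then*
$$x\mapsto\min\Big\{\sum_{i=1}^T\varphi_i(\xi_i)\ \Big|\ \xi\in\mathbf Z^T,\ \sum_{i=1}^T\xi_id_i=x\Big\}$$
*is M-convex, where $\min$ is read as an infimum.*

(b) *Adding a separable convex function or restricting to a box preserves M-convexity, provided that the domain stays nonempty.*

(c) *Let $\operatorname{dom}f$ be the set of integer points of a box with a fixed coordinate sum. Then $f$ is M-convex if, for all $x,y\in\operatorname{dom}f$ with $\|x-y\|_1=4$, the inequality of* (M-EXC) *holds for some $u,v$ with $x(u)>y(u)$ and $x(v)<y(v)$.*

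(d) *Let $f$ be M-convex and $x\in\operatorname{dom}f$. The system $\pi(v)-\pi(u)\le f(x-\chi_u+\chi_v)-f(x)$ $(u,v\in V)$ has a solution. Every solution satisfies $f(y)\ge f(x)+\langle\pi,y-x\rangle$ for all $y$.*

The next theorem justifies the box updates in Tamura's algorithm.

**Theorem 2.2** ([17, Theorem 2.6]) *Let $f$ be M-convex with a minimizer, $x\in\operatorname{dom}f$, $u\in V$, $\sigma\in\{+1,-1\}$, and $\alpha$ a positive integer. Suppose that $y=x+\sigma\alpha(\chi_u-\chi_w)$ has the least value among the points $x+\sigma\alpha(\chi_u-\chi_s)$, $s\in V$. Then some minimizer $x_*$ satisfies $\sigma(x_*(w)-y(w))\le(n-1)(\alpha-1)$.*

In particular, if the minimizer $x_*$ is unique, every $\alpha$-local minimum $x$ satisfies
$$\|x-x_*\|_\infty\le(n-1)(\alpha-1).\tag{1}$$

Throughout, $n=2m\ge4$. In Sections 3 and 4 we split $V$ into $P=\{p_1,\dots,p_m\}$ and $Q=\{q_1,\dots,q_m\}$, start from $x^0=0$, and use the domain
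$$D_L=\{x\in\mathbf Z^V\mid 0\le x(p)\le L\ (p\in P),\ -L\le x(q)\le0\ (q\in Q),\ x(V)=0\}.$$
Here $x(S)=\sum_{v\in S}x(v)$. This domain is known to the algorithm.

## 3 Lower Bound for Coordinatewise Scaling

The main loop of [17] accesses $f$ through one operation. Given the current point $x$ and a box $[a,b]$, the operation SCAN$(u,\sigma,\alpha)$ examines those points $x+\sigma\alpha(\chi_u-\chi_s)$, $s\in V$, that lie in the box. It returns nil if none has value below $f(x)$. Otherwise it returns an $s$ giving the least value.

We keep that loop and leave all its choices open.

**scheme** SCALING

ℓ1: $x:=x^0$;
ℓ2: **repeat** {
ℓ3: choose a box $[a,b]$ and $v\in V$;
ℓ4: $u:=$ SCAN$(v,+1,1)$, $\sigma:=-1$;
ℓ5: **if** $u=$ nil **then** { $u:=$ SCAN$(v,-1,1)$, $\sigma:=+1$ };
ℓ6: **if** $u\ne$ nil **then** {
ℓ7: choose a positive integer $\alpha$, $w:=$ SCAN$(u,\sigma,\alpha)$;
ℓ8: **if** $w\ne$ nil **then** $x:=x+\sigma\alpha(\chi_u-\chi_w)$ } }.

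In the *free version* of the scheme, lines ℓ4 and ℓ5 are replaced by a direct choice of $u$ and $\sigma$.

A *rule* makes these choices, and decides when to stop, as a deterministic function of $n$, $L$ and the earlier answers of SCAN. We require only that, on every M-convex input with domain $D_L$, each chosen box contain $x$ and a minimizer. Thus steps may grow as well as shrink, and need not be related to the box.

We first show that any sequence of exchanges between $P$ and $Q$ can be made into a descent path along which all improving exchanges are short. Consider arcs $e_1,\dots,e_T$, each joining $P$ to $Q$, such that every pair $(p,q)$ is joined at least once. Give $e_i$ a positive integer length $\lambda_i$, and assume that the total length at each vertex is at most $L$. If $e_i$ joins $p$ and $q$, put $d_i=\chi_p-\chi_q$. Let
$$x_t=\sum_{i\le t}\lambda_id_i\qquad(0\le t\le T).$$
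Among the arcs $e_i$ with $i>t$ that join $p$ and $q$, let $R_t(p,q)$ be the total length and $i_t(p,q)$ the least index.

**Lemma 3.1** *There is an integer-valued M-convex function $f$ with domain $D_L$ and the following properties.*

(a) *Its unique minimizer is $x_T$.*

(b) *We have $f(x_t+\alpha(\chi_p-\chi_q))<f(x_t)$ if and only if $p\in P$, $q\in Q$ and $\alpha\le R_t(p,q)$. Every such improving point lies coordinatewise between $x_t$ and $x_T$.*

(c) *Of two improving exchanges at $x_t$ on different pairs, the one with smaller $i_t(p,q)$ gives the strictly smaller value.*

*Proof.* Put $M=1+\max_i\lambda_i$ and
$$\varphi_i(z)=\begin{cases}+\infty&(z<0),\\ M^{T-i}(\lambda_i-z)&(0\le z\le\lambda_i),\\ M^T(z-\lambda_i)&(z>\lambda_i).\end{cases}$$
Let $f$ be the function of Lemma 2.1(a), restricted to $D_L$. It is M-convex. It is finite on $D_L$ because every pair is joined by an arc.

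Write $c(\xi)=\sum_i\varphi_i(\xi_i)$. For $0\le\xi\le\lambda$, the number $c(\xi)$ has base-$M$ digits $\lambda_i-\xi_i$. So in this range a smaller cost means a lexicographically larger $\xi$. Every other $\xi$ costs at least $M^T$, which is more than any cost in the range. Only $\xi=\lambda$ has cost zero, and (a) follows.

For $\xi^t=(\lambda_1,\dots,\lambda_t,0,\dots,0)$ we obtain
$$c(\xi)\le c(\xi^t)\iff\xi^t\le\xi\le\lambda.\tag{2}$$
For such a $\xi$, put $\eta=\xi-\xi^t\ge0$. No cancellation occurs in $\sum_i\eta_id_i$, since each $d_i$ is nonnegative on $P$ and nonpositive on $Q$. Hence this sum vanishes only for $\eta=0$, and $f(x_t)=c(\xi^t)$.

For the same reason, the sum equals $\alpha(\chi_p-\chi_q)$ exactly when $p\in P$, $q\in Q$, and $\eta$ distributes $\alpha$ units over arcs joining $p$ and $q$. Together with (2), this gives (b). The cheapest such $\eta$ has its first positive entry at $i_t(p,q)$, which gives (c). ∎

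We now choose the order and lengths of the arcs in response to the rule.

**Lemma 3.2** *Fix a rule for either version of the scheme, a positive integer $J$, and $T=m^2J$. Suppose that numbers $\theta(j,r)$, for $1\le j\le J$ and $0\le r\le T$, satisfy:*

(t1) *$\theta(j,r)\ge1$, and $\theta(j,r)$ is nonincreasing in $r$;*

(t2) *$\sum_{j}\theta(j,0)\le L/m$;*

(t3) *if $r<T$ and the rule can choose a step $\alpha>\theta(j,r)$, then $\alpha>\sum_{j'\ge j}\theta(j',r+1)$.*

*Then there is an integer-valued M-convex function with domain $D_L$ on which $x$ is not a minimizer before $T$ iterations have been executed.*

*Proof.* Take $T$ arcs $(j,g,h)$, where $1\le j\le J$ and $1\le g,h\le m$. The arc $(j,g,h)$ joins $p_g$ and $q_h$ and has *layer* $j$. Each vertex lists its arcs lexicographically, that is, by layer and then by the index of the other end. Initially all arcs are unused and a counter $r$ is zero. Let $\mathrm{first}(v)$ denote the first unused arc in the list of $v$. The *forward sign* is $+1$ on $P$ and $-1$ on $Q$.

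Run the rule for $T-1$ iterations, or until it stops, and answer its scans as follows.

* A scan at a vertex with no unused arc, or with a sign that is not forward, returns nil.
* Any other scan in ℓ4 or ℓ5 returns the other end of $\mathrm{first}(v)$.
* For any other scan in ℓ7, let $e=\mathrm{first}(u)$ have layer $j$. If $\alpha\le\theta(j,r)$, we *accept*: we return the other end of $e$, mark $e$ used, and give it length $\alpha$. Otherwise we *reject*: we return nil and increase $r$ by one.

Afterwards, give each unused arc length one. Number the used arcs in order of use, followed by the unused arcs in lexicographic order. By (t1) and (t2), the total length at each vertex is at most $L$. Let $f$ be the function of Lemma 3.1.

**Claim A:** In the version with lines ℓ4 and ℓ5, the used arcs at each vertex always form an initial segment of its list.

[Proof of Claim A] Assume that this holds before an acceptance. By symmetry, let $v=p_g$ and $\mathrm{first}(v)=(j,g,h)$. Then $u=q_h$, and the accepted arc is $e=(j',g',h)$ with $(j',g')\le(j,g)$ lexicographically. The arc $e$ is the first unused arc at $u$. It remains to show that its immediate predecessor at $p_{g'}$, if there is one, is used.

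If $h>1$, the predecessor is $(j',g',h-1)$. The arc $(j,g,h-1)$ is used, because it precedes $\mathrm{first}(v)$. In the list of $q_{h-1}$, the arc $(j',g',h-1)$ comes no later than $(j,g,h-1)$, so it is used too.

If $h=1$ and $j'>1$, the same argument applies to $(j'-1,g',m)$ and $(j-1,g,m)$ in the list of $q_m$. If $h=j'=1$, there is no predecessor.

It follows that, in this version, the final numbering agrees with the list of every vertex.

**Claim B:** The run of the rule on $f$ receives exactly the answers given above.

[Proof of Claim B] We use induction on the scans. Suppose that the answers agree so far and that $t$ arcs are used, so that $x=x_t$. The current box contains $x_t$ and the unique minimizer $x_T$. By Lemma 3.1(b), it excludes no improving exchange. The same statement shows that the nil answers of the first kind are correct.

Consider another scan in ℓ4 or ℓ5. Every unused arc at $v$ gives an improving unit exchange. By Claim A and Lemma 3.1(c), the best one is given by $\mathrm{first}(v)$.

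At an acceptance, the accepted arc is $e_{t+1}$ and has length $\alpha$. Its exchange is improving by Lemma 3.1(b), and is the unique best one by Lemma 3.1(c).

At a rejection with counter value $r$, all unused arcs at $u$ have layer at least $j$. Such an arc, of layer $j'$, is either accepted later or given length one. In both cases its length is at most $\theta(j',r+1)$, by (t1). Each pair has one arc in each layer. Thus (t3) gives $R_t<\alpha$ for every pair containing $u$, and nil is correct.

At most $T-1$ arcs are used during the run. By Claim B, the point $x$ never equals $x_T$. ∎

Two choices of $\theta$ now give the main result.

**Theorem 3.3** *Let $n\ge4$ be even and $L\ge4n$. For every rule for either version of* SCALING, *there is an integer-valued M-convex function with domain $D_L$ on which reaching the minimizer takes at least $n^2J/4$ iterations, where*

(a) $J=1+\lfloor\log_2(L/n)\rfloor$ *if all steps are powers of two;*

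(b) $J=1+\left\lfloor\dfrac{\log_2(L/(4n))}{2\log_2n}\right\rfloor$ *for arbitrary integer steps.*

*Proof.* For (a), take $\theta(j,r)=2^{J-j}$. Condition (t1) is clear, and (t2) holds because $2^J\le L/m$. A power of two exceeding $2^{J-j}$ also exceeds $\sum_{j'\ge j}2^{J-j'}$, which is (t3).

For (b), put $\varepsilon=1/m^2$ and
$$\theta(j,r)=\frac Ln\,\varepsilon^{j-1}(1-\varepsilon)^r.$$
Since $(1-\varepsilon)^{m^2}\ge1/4$, the least of these numbers satisfies
$$\theta(J,T)\ge\frac Ln\,m^{-2(J-1)}4^{-J}=\frac L{4n}\,n^{-2(J-1)}\ge1.$$
This gives (t1). Summing geometric series, we get
$$\sum_j\theta(j,0)\le\frac{L}{n(1-\varepsilon)}\le\frac Lm,\qquad\sum_{j'\ge j}\theta(j',r+1)\le\frac{\theta(j,r+1)}{1-\varepsilon}=\theta(j,r).$$
These give (t2) and (t3). In both cases Lemma 3.2 applies. ∎

**Corollary 3.4** *Let $n\ge4$ be even and $L\ge4n$. Suppose that the algorithm of* [17] *selects $v$ deterministically from the earlier scan answers. Its worst-case number of evaluations is $\Theta(n^3\log(L/n))$.*

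*Proof.* The upper bound is [17, Theorem 3.5]. On $D_L$, the initial box and scaling factors depend only on $n$ and $L$. The factors are powers of two, and all updates depend only on scan answers. Each box contains $x$ and a minimizer by [17, Lemma 3.3]. The algorithm scans only a set $V'$ of active coordinates, but the others are fixed by the box. It is therefore a rule in our sense.

In the first $T/2$ iterations on the function of Theorem 3.3(a), at most $m/2$ vertices on each side have all their $mJ$ arcs used. Every other vertex $s$ has $x(s)\ne x_T(s)$, and so lies in $V'$. Each of these iterations thus makes at least $m-1$ evaluations. ∎

**Remark 3.5** The hard functions belong to the quasi M-convex class of [17, Theorem 4.5], so the bound in that theorem is tight as well. Theorem 3.3 does not cover randomized rules, rules that use numerical function values, or additional line searches along a single pair. We do not know whether the factor $\log n$ in (b) can actually be gained within the scheme.

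## 4 Lower Bound for Conventional Scaling

Theorem 2.2 bounds one coordinate at a time, whereas an $\alpha$-local minimum bounds all of them at once. We now determine the cost of finding such points on the grids $\alpha\mathbf Z^V$.

The first lemma hides arbitrary values at even points. The idea is in the spirit of the oracle lower bounds for matroid parity [6, 8].

**Lemma 4.1** *For $v\in V$, let $\varphi_v:\mathbf Z\to\mathbf R$ have second differences at least $2$. Let $h:D_L\to[0,1]$ vanish outside $2\mathbf Z^V$. Then $f(x)=\sum_v\varphi_v(x(v))+h(x)$, with domain $D_L$, is M-convex.*

*Proof.* We apply Lemma 2.1(c). Let $\|x-y\|_1=4$. If an entry of $x-y$ is $\pm2$, every exchange in (M-EXC) involves that coordinate. The separable terms then decrease in total by at least $2$, while the two values of $h$ increase in total by at most $2$.

Otherwise $x-y=\chi_u+\chi_{u'}-\chi_v-\chi_{v'}$ with four distinct indices. The exchanges $(u,v)$ and $(u,v')$ both preserve the sum of the separable terms. They produce four points, any two of which differ by one in some coordinate. At most one of these points is even, so $h$ vanishes on both points produced by one of the exchanges. ∎

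Let $G$ be the Johnson graph, whose vertices are the 0-1 vectors on $V$ with $m$ ones and whose edges are unit exchanges. It is vertex-transitive, with degree $m^2$ and diameter $m$. Put
$$N=\binom nm,\qquad s=\frac N{n+2}=\Theta(2^nn^{-3/2}).$$
The next lemma combines the separator adversary of Llewellyn, Tovey and Trick [7] with a standard expansion argument for transitive graphs (cf. [1]). We include the proof.

**Lemma 4.2** *Fewer than $s$ adaptive queries to a function from the vertices of $G$ to $[0,1]$ can be answered so that no queried vertex is a local minimum. Moreover, $G$ has an induced path with at least $(s-1)/m^2$ vertices.*

*Proof.* Choose two vertices independently and uniformly, and then a uniform shortest path between them. By transitivity, each vertex lies on this path with probability at most $(m+1)/N$. If all components of $G-S$ have at most $N/2$ vertices, the path meets $S$ with probability at least $1/2$, and so $|S|\ge s$.

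Let $y_1,y_2,\dots$ be the queries. For $i<s$, the graph $G-\{y_1,\dots,y_i\}$ therefore has a unique component $C_i$ with more than $N/2$ vertices. These components are nested.

If $y_i\notin C_{i-1}$, then $C_i=C_{i-1}$, and the value at $y_i$ will already have been fixed. Otherwise $U_i=C_{i-1}\setminus C_i$ is connected, and $y_i\in U_i$ has a neighbour in $C_i$. In that case fix
$$h(y)=\frac{N(N-i)+\operatorname{dist}_{U_i}(y,y_i)}{N^2}\qquad(y\in U_i).$$
At the end, put $h=0$ on the last component. Every $y\in U_i\setminus\{y_i\}$ has a better neighbour in $U_i$, and $y_i$ has one in $C_i$. This proves the first assertion.

Now run steepest descent with fixed tie-breaking. If it visits $t$ vertices, it makes at most $1+tm^2$ queries, one of which is a local minimum. Hence $t\ge(s-1)/m^2$ for some $h$. Its path is induced, since a chord would offer a better neighbour than the one chosen. ∎

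We place a copy of $G$ at every second scale. Let $L=2\cdot4^{K-1}$, and for $1\le k\le K$ put
$$\alpha_k=L/4^{k-1},\qquad l_k=(L-\alpha_k)/3.$$
Then $\alpha_k$ is even and divides $l_k$. Define
$$\varphi(z)=\begin{cases}4(z-L/3)^2&(z\le L/3),\\(z-L/3)^2&(z\ge L/3).\end{cases}$$
Its second differences with step $\beta$ are at least $2\beta^2$, and
$$\varphi(l_k)=\varphi(l_k+\alpha_k)=4\alpha_k^2/9.\tag{3}$$
The sets
$$Y_k=\{x\in D_L\mid |x(v)|\in\{l_k,l_k+\alpha_k\}\text{ for all }v\}$$
are disjoint and consist of even points. By Lemma 4.1,
$$f(x)=\sum_{v}\varphi(|x(v)|)+h(x)\qquad(x\in D_L)\tag{4}$$
is M-convex for every $h$ with values in $[0,1]$ that vanishes outside $\bigcup_kY_k$.

For $x\in D_L\cap\alpha_k\mathbf Z^V$, introduce coordinates
$$y(p)=\frac{x(p)-l_k}{\alpha_k},\qquad y(q)=\frac{x(q)+l_k+\alpha_k}{\alpha_k}.$$
They are integers with sum $m$, and $x\in Y_k$ exactly when $y$ is a 0-1 vector. This identifies $Y_k$, with its $\alpha_k$-exchanges, with $G$. By (3), the separable part of $f$ is constant on $Y_k$.

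If $x\notin Y_k$, there are $u,v$ with $y(u)\ge1$, $y(v)\le0$ and $y(u)-y(v)\ge2$. Moving $\alpha_k$ from $u$ to $v$ is feasible and lowers the separable part by at least $2\alpha_k^2>1$. Consequently:

(∗) Every point of $D_L\cap\alpha_k\mathbf Z^V$ outside $Y_k$ has an improving $\alpha_k$-exchange, and is worse than every point of $Y_k$.

**Theorem 4.3** *Let $L=2\cdot4^{K-1}$. Given an M-convex function with domain $D_L$, consider the task of finding an $\alpha$-local minimum in $\alpha\mathbf Z^V$ for each $\alpha=2,4,8,\dots,L$. Evaluations are allowed at all integer points.*

(a) *Every deterministic algorithm needs at least $K(s-1)$ evaluations in the worst case.*

(b) *$O(2^nn^3\log n\cdot\log L)$ evaluations suffice.*

*Proof.* (a) Use the functions (4), and run the adversary of Lemma 4.2 separately on each $Y_k$. By (∗), the output for $\alpha_k$ must be a local minimum of $h$ on $Y_k$. Count this output as one more query. If the count on $Y_k$ reaches $s$, set the values not yet fixed there to zero. If it stays below $s$, the output is wrong. So a correct algorithm makes at least $s-1$ evaluations in each of the $K$ disjoint sets.

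(b) We use the integer centerpoint method [2] to find a minimizer $x^\alpha$ of $f$ on each grid, starting from $x^{2L}=0$.

Some choice of $x^\alpha$ lies within $\ell_\infty$-distance $3n\alpha$ of $x^{2\alpha}$. To see this, add to $f$ a small multiple of $\|x-x^{2\alpha}\|_1$ and a much smaller generic linear function. The result is M-convex and has a unique minimizer. Its minimizer on $2\alpha\mathbf Z^V$ is $x^{2\alpha}$, and its minimizer on $\alpha\mathbf Z^V$ also minimizes $f$ there. Now apply (1) to both points.

Let $C$ be the set of points of $D_L\cap\alpha\mathbf Z^V$ within this distance, so that $|C|\le(6n+1)^n$. It is the intersection of a convex set with a lattice of rank $n-1$. By Doignon's theorem [4], finitely many convex sets have a common point in such a lattice whenever every $2^{n-1}$ of them do. Apply this to the convex hulls of the subsets of $C$ with more than $(1-2^{1-n})|C|$ points. We obtain $x\in C$ such that every closed halfspace containing $x$ contains at least $2^{1-n}|C|$ points of $C$.

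With at most $n^2$ evaluations, compute $\pi$ as in Lemma 2.1(d). Delete from $C$ all $y$ with $\langle\pi,y-x\rangle\ge0$. None of them is better than $x$, and what remains is again the lattice part of a convex set. After $O(2^nn\log n)$ repetitions $C$ is empty, and the best $x$ selected can serve as $x^\alpha$. ∎

For descent methods, a single function defeats all pivot rules.

**Corollary 4.4** *Let $L=2\cdot4^{K-1}$. There is an M-convex function with domain $D_L$ on which conventional scaling from $x^0=0$ behaves as follows. Every phase other than the first whose step is one of $\alpha_2,\dots,\alpha_K$ makes $\Omega(2^nn^{-7/2})$ moves. Each of these moves is the only improving exchange of that length.*

*Proof.* Let $k\ge2$, and let $c_k\in Y_k$ be the point with $|c_k(v)|=l_k+\alpha_k$ for all $v$. The number $l_k+\alpha_k$ is the midpoint of $l_{k-1}$ and $l_{k-1}+\alpha_{k-1}$. By (3) and convexity, it minimizes $\varphi$ on $2\alpha_k\mathbf Z$, and each grid step towards it lowers $\varphi$ by more than $1$.

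Any point of $D_L\cap2\alpha_k\mathbf Z^V$ other than $c_k$ exceeds $c_k$ in one coordinate and falls below it in another. It therefore has an improving $2\alpha_k$-exchange. Thus, for any function (4), the phase with step $2\alpha_k$ ends at $c_k$.

By transitivity, place the induced path of Lemma 4.2 in $Y_k$ so that it starts at $c_k$. Let $h$ decrease strictly along the path, with values in $[0,1)$, and put $h=1$ on the rest of $Y_k$. By (∗), the next phase must follow the whole path. ∎

## 5 Lower Bound for the Error Term

It is known that (1) can hold with equality in a single coordinate (see [10, Example 4.3]). One might still hope that a few more evaluations on the grid would reduce the error substantially in most coordinates. The next theorem limits the possible gain. Here the domain is not known to the algorithm.

**Theorem 5.1** *Let $n$ be even and let $1\le k<\alpha$ be integers. Consider a randomized algorithm that is given $0\in\operatorname{dom}f$, evaluates $f$ at no more than $2^{k-1}$ points, all in $\alpha\mathbf Z^V$, and outputs $\hat x\in\mathbf R^V$. There is an M-convex function, with bounded domain and unique minimizer $x_*$, for which*
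$$\|\hat x-x_*\|_1\ge\frac{n^2}2\left\lfloor\frac{\alpha-1}k\right\rfloor$$
*with probability at least $1/4$.*

*Proof.* Divide $V$ into $m$ pairs. Independently for each pair, put one element in $P$ and the other in $Q$, uniformly at random. Let $\lambda=\lfloor(\alpha-1)/k\rfloor$, and define $f(x)=-x(P)$ on the domain
$$\Big\{\sum_{p\in P,\,q\in Q}\xi_{pq}(\chi_p-\chi_q)\ \Big|\ \xi_{pq}\in\{0,\dots,\lambda\}\Big\}.$$
By Lemma 2.1(a), $f$ is M-convex. Its unique minimizer $x_*$ equals $m\lambda$ on $P$ and $-m\lambda$ on $Q$, so $\|x_*\|_1=n^2\lambda/2$.

A nonzero grid point in the domain has a coordinate of value at least $\alpha>k\lambda$. It therefore has at least $k+1$ negative coordinates, all in $Q$. Hence a fixed nonzero grid point belongs to the domain with probability at most $2^{-k-1}$.

Fix the algorithm's random choices. Let $\hat x_0$ be its output when it is told that $f(0)=0$ and that all other queried values are $+\infty$. These answers are correct with probability at least $3/4$. Since $x_*$ and $-x_*$ are equally likely, the triangle inequality gives $\|\hat x_0-x_*\|_1\ge\|x_*\|_1$ with probability at least $1/2$. Both events occur with probability at least $1/4$. Averaging over the algorithm's choices yields one partition with the stated property. ∎

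Polynomially many evaluations correspond to $k=O(\log n)$. For $\alpha>k$, they leave a worst-case error of $\Omega(\alpha n/\log n)$ per coordinate on average. This is within a logarithmic factor of the error term in Theorem 2.2.
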